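# Exact Fair Risk Assignment: Criterion, Universality, and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

When two groups have equal base rates, a risk score can be calibrated within groups and balanced for both outcome classes. Kleinberg, Mullainathan, and Raghavan asked in 2016 whether such a score of minimum loss can be found in polynomial time. We study the question as posed: two groups, randomized assignments, and an exact optimum. Although the problem has a convex formulation of polynomial size, we show that it is algebraically universal. Up to a rational affine map, every real algebraic number is a score that all optimal assignments of some instance must use. Hence no algorithm based on arithmetic and radicals solves the problem, in any amount of time. For any representation of the output, deciding whether a given person's optimal score exceeds a threshold is PosSLP-hard. With only four distinct risk values, optimal scores already have exponential algebraic degree, and comparing the minimum loss with a threshold is as hard as the sum-of-square-roots problem.

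## 1 Introduction

Risk scores are commonly asked to meet three conditions. They should be calibrated within each group, give the same average score to the positive members of each group, and do the same for the negative members. Kleinberg, Mullainathan, and Raghavan (2016) proved that the conditions are compatible only under perfect prediction or equal base rates. With equal base rates the constant score is fair, so the natural task is to find the most accurate fair score.

For deterministic assignments, they showed that deciding whether a non-constant fair score exists is NP-complete. Their model also allows randomization, to which that proof does not apply. They left open "whether there is a polynomial-time algorithm to find a fair assignment of minimum loss." Later post-processing methods treat each group separately (Pleiss et al. 2017; Reich and Vijaykumar 2021). They do not cover the general model, in which the groups share feature values and the score sees only the features.

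A lower bound faces two difficulties. First, randomization makes the problem convex. Second, two groups give only two calibration equations per score. Every triple of features is a candidate for pooling, and the input has no direct way to forbid unwanted triples.

In this paper, we show that these two equations can nevertheless simulate arbitrary arithmetic. We give a criterion that certifies optimality and determines the scores of all optimal assignments. We then construct instances whose optimal scores solve a prescribed system of polynomial equations. The answer to the question is therefore negative, unconditionally, for algorithms that compute with radicals and for algorithms that print minimal polynomials. For any other representation that lets scores be compared with a threshold, a polynomial-time algorithm would put PosSLP in P. These results concern exact optima and do not exclude efficient approximation.

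## 2 The Fair Risk Assignment Framework

### 2.1 Risk Assignment Problem

An *instance* has $I$ feature values, which we call *features*. Feature $i$ has a rational risk $p_i\in[0,1]$, the probability of a positive outcome. It has rational populations $a_{1i},a_{2i}\ge0$ in the two groups, not both zero. Let $A_g=\sum_i a_{gi}$. Both groups have mean risk $\mu\in(0,1)$.

An *assignment* has finitely many bins $b$ with scores $s_b$. It sends a fraction $X_{ib}\ge 0$ of feature $i$ to bin $b$, where $\sum_bX_{ib}=1$. It is *calibrated* if

$$\sum_i a_{gi}X_{ib}(p_i-s_b)=0\qquad\text{for all } g,b. \tag{1}$$

In particular, the score of a nonempty bin lies between the smallest and largest risk. A person with score $s$ has loss $1-s$ if positive and $s$ if negative.

### 2.2 Fair Risk Assignment

A calibrated assignment is *fair* if it also satisfies both balance conditions. Define

$$V_g=\sum_i a_{gi}(p_i-\mu)^2,\qquad D_g=\sum_{i,b}a_{gi}X_{ib}(p_i-s_b)^2 .$$

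By (1), the score in group $g$ has mean $\mu$ and variance $w_g=(V_g-D_g)/A_g$. Its average is $\mu+w_g/\mu$ among positives and $\mu-w_g/(1-\mu)$ among negatives. The average loss is $2\mu(1-\mu)-2w_g$. We obtain the following formulation.

**Problem Formulation 1.** A fair assignment has minimum loss, and is called *optimal*, if it solves

$$\max\ w\qquad\text{subject to (1) and}\quad V_g-D_g=A_gw\quad(g=1,2).$$

An increasing affine map applied to all risks and scores preserves optimality. We therefore allow arbitrary rational risks in our constructions, and map them into $[0,1]$ at the end.

Constraint (1) is bilinear, but a change of variables removes this nonconvexity. All proofs are in the appendix.

**Theorem 1.** *The values $w$ attained by fair assignments are exactly the feasible objective values of a second-order cone program of size $O(I^3)$, computable in polynomial time.*

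## 3 The Optimality Criterion

Let $e_i=a_{1i}-a_{2i}$ and $\Gamma=D_1-D_2$. Every fair assignment satisfies

$$\Gamma=V_1-V_2+(A_2-A_1)w. \tag{2}$$

If $A_1<A_2$, a fair assignment is thus optimal whenever it maximizes $\Gamma$ among all calibrated assignments. We bound $\Gamma$ one feature at a time.

**Definition 1.** A *certificate* consists of numbers $\lambda_i$ and, for each $s\in[\min_ip_i,\max_ip_i]$, numbers $\beta_0(s),\beta_1(s)$ such that

$$\sigma_i(s):=\lambda_i-(p_i-s)\big[e_i(p_i-\beta_0(s))-a_{2i}\beta_1(s)\big]\ge0\qquad\text{for all }i,s.$$

**Theorem 2.** *Suppose that $A_1<A_2$, that a certificate is given, and that some fair assignment has $\Gamma=\sum_i\lambda_i$. Then that assignment is optimal. Moreover, every optimal assignment gives feature $i$ only scores $s$ with $\sigma_i(s)=0$.*

## 4 Lower Bounds for Exact Fair Assignment

We begin with the optimal value. The *sum-of-square-roots problem* asks, for positive integers $d_1,\dots,d_J,T$, whether $\sum_j\sqrt{d_j}\le T$ (Garey, Graham, and Johnson 1976).

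**Theorem 3.** *The following hold for instances with risks in $\{0,\frac13,\frac23,1\}$.*

1. *The sum-of-square-roots problem reduces in polynomial time to deciding whether some fair assignment has loss at most a given rational.*
2. *There are instances of size polynomial in $J$ on which every optimal assignment uses a score of algebraic degree at least $2^{J-1}$.*

Part 2 rules out polynomial-time algorithms that list the coefficients of the scores' minimal polynomials. The scores in Theorem 3 still have short expressions in radicals. To rule out such expressions, we encode systems of equations.

**Definition 2.** A *term* is an expression $\kappa\xi_i+\varepsilon$, where $\xi_i$ is an unknown, $\kappa\in\{1,2\}$, and $\varepsilon$ is a rational constant. A *mean-square system* has $n$ unknowns and $n$ equations, each of the form

$$(1+\varphi_1)^2+(1+\varphi_3)^2=2(1+\varphi_2)^2 \tag{3}$$

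for terms $(\varphi_1,\varphi_2,\varphi_3)$. Its *linearization* consists of the equations $\varphi_1+\varphi_3=2\varphi_2$ with all constants set to zero. The system is *regular* if its linearization has only the zero solution.

**Theorem 4.** *There is a polynomial $\pi$ with the following property. Take a regular mean-square system in which $\xi_n$ occurs exactly once. Suppose that it has a solution $\xi$, and that all its constants and all $\xi_i$ are at most $2^{-\pi(n)}$ in absolute value. From the system alone, one can compute in polynomial time an instance, a feature $i^*$, and rationals $c_0$ and $c_1>0$ such that:*

- *the instance has an optimal assignment;*
- *every optimal assignment gives $i^*$ the score $c_0+c_1\xi_n$ with probability one.*

We draw two consequences.

**Corollary 5 (Universality).** *For every real algebraic number $\zeta$ there are an instance, a feature, and rationals $c_0$ and $c_1>0$ such that every optimal assignment gives that feature the score $c_0+c_1\zeta$. Hence optimal assignments cannot in general be computed from rationals by arithmetic and radicals. Nor can they be computed by arithmetic and roots of polynomials of bounded degree.*

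The problem *PosSLP* asks whether an integer, computed from $1$ by a given circuit over $+,-,\times$, is positive. Allender et al. (2009) showed that polynomial time with a PosSLP oracle equals, on binary inputs, polynomial time with unit-cost exact real arithmetic and rational constants. They placed PosSLP in the counting hierarchy. To our knowledge it is not known to lie in NP.

**Corollary 6 (Hardness).** *It is PosSLP-hard, under many-one reductions, to decide whether an optimal assignment gives a specified feature a score above a specified rational. This holds even when all optimal assignments give that feature the same deterministic score.*

## 5 Related Work

The model and the question are from Kleinberg, Mullainathan, and Raghavan (2016, Section 4). If features reveal the group, the problem is easy. One reports true risks in the group with smaller risk variance, and in the other group replaces the risk by $\mu$ with a suitable probability. This is the information withholding of Pleiss et al. (2017), and it gives a rational optimum. Our lower bounds therefore come from shared features. Reich and Vijaykumar (2021) and Benger and Ligett (2026) impose fairness conditions on decisions derived from calibrated scores. Qiao (2026) proves hardness for a different quantity, the distance from calibration.

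Theorem 2 is a weak duality argument, similar to the price certificates of Bayesian persuasion (Kolotilin 2018; Dworczak and Martini 2019). Zhang, Wu, and Wu (2018) bound a difference between groups by its pointwise maximum for binary classifiers. We apply that step after adding multipliers for calibration.

Analogues of our results are known for other problems. Bajaj (1988) proved unsolvability by radicals for geometric optimization. For Nash equilibria, Bubelis (1979) proved algebraic universality, and Etessami and Yannakakis (2010) proved hardness for sums of square roots and PosSLP. Tarasov and Vyalyi (2008) proved PosSLP-hardness of semidefinite feasibility. The circuit manipulations in Appendix E are standard in this literature. The new ingredient is Theorem 4.

## 6 Conclusions

We showed that minimum-loss fair risk assignment for two groups is convex, algebraically universal, and PosSLP-hard. The impossibility results for radicals and minimal polynomials are unconditional. The result for arbitrary representations is a reduction from PosSLP, and we do not claim NP-hardness. It remains open whether a PosSLP oracle suffices to solve the problem.

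## Appendix A. Proof of Theorem 1

The *residual* of bin $b$ is the vector $y$ with $y_i=X_{ib}(p_i-s_b)$. By (1), it lies in the kernel of the matrix $(a_{gi})$, and the bin contributes $\sum_i a_{gi}p_iy_i$ to $D_g$.

Every kernel vector is a nonnegative combination of minimal-support kernel vectors that agree with it in sign (Rockafellar 1969). Up to positive scaling there are $O(I^3)$ such vectors $c$, each with at most three nonzero entries. Split each bin accordingly, and move any mass with $p_i=s_b$ to a bin of its own.

A bin with residual $uc$, $u>0$, and score $h/u$ uses the fraction $u^2c_i^2/\big(c_i(up_i-h)\big)$ of each feature $i$ in the support of $c$. Where its denominator is positive, this expression is convex and positively homogeneous in $(u,h)$, hence subadditive. So bins with the same $c$ can be merged by adding their pairs $(u,h)$. Any freed mass receives its true risk, and $D_1,D_2$ do not change.

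Every fair assignment thus gives a solution of

$$u_c\ge0,\quad x_{ic}\ge0,\quad c_i(u_cp_i-h_c)\ge0,\quad x_{ic}\,c_i(u_cp_i-h_c)\ge u_c^2c_i^2\qquad(c_i\ne0),$$

$$\sum_cx_{ic}\le1,\qquad V_g-\sum_cu_c\sum_ia_{gi}p_ic_i=A_gw .$$

These are linear and rotated second-order cone constraints. Conversely, given a solution, form a bin with residual $u_cc$ and score $h_c/u_c$ for each $u_c>0$. Giving all remaining mass its true risk yields a fair assignment of value $w$. ∎

## Appendix B. Proof of Theorem 2

By (1), each bin satisfies $\sum_iX_{ib}(p_i-s_b)e_i=0$ and $\sum_iX_{ib}(p_i-s_b)a_{2i}=0$. Hence every calibrated assignment has

$$\Gamma=\sum_i\lambda_i-\sum_{i,b}X_{ib}\sigma_i(s_b)\le\sum_i\lambda_i .$$

By (2), maximizing $w$ over fair assignments is the same as maximizing $\Gamma$. Both claims follow. ∎

## Appendix C. Proof of Theorem 3

Let $m_j$ be the least power of two with $m_j^2\ge d_j$, and let $\gamma_j=d_j/m_j^2\in[\frac14,1]$. Put

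$$m=\sum_jm_j,\quad G=\sum_j\gamma_jm_j,\quad S=\sum_j\sqrt{d_j},\quad r=\frac S{4m},\quad s_j=\frac r{\sqrt{\gamma_j}}.$$

Then $r\in[\frac18,\frac14]$ and $s_j\in[\frac18,\frac12]$. Take the following features, with risks multiplied by 3.

| Feature | Risk | Group 1 | Group 2 |
|---|---|---|---|
| $Z$ | 0 | $3m$ | $3m$ |
| $j=1,\dots,J$ | 1 | $(1-\gamma_j)m_j$ | $m_j$ |
| $E_1$ | 1 | $2m$ | $2m$ |
| $H_1$ | 2 | $m$ | 0 |
| $H_2$ | 2 | 0 | $m$ |
| $E_3$ | 3 | $m$ | $m$ |

Both means equal 1. Also $V_1=V_2=A_2=8m$ and $A_1=8m-G$, so (2) reads $\Gamma=Gw$.

**Certificate.** Let $\lambda_Z=3mr^2$ and $\lambda_j=m_j(\sqrt{\gamma_j}-r)^2$, and let all other $\lambda_i$ be zero. Their sum is $G-rS$. Take $\beta_0\equiv2$. Take $\beta_1(0)=1$, $\beta_1(s)=r^2/s$ on $(0,1)$, and $\beta_1=0$ on $[1,3]$. For $s\in(0,1)$,

$$\sigma_j(s)=\lambda_j-m_j(1-s)(\gamma_j-r^2/s)=m_j(\sqrt{\gamma_j}\,s-r)^2/s .$$

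For all other $s$, we have $\sigma_j(s)\ge\lambda_j>0$. Each remaining feature has $\sigma_i(s)=\lambda_i+(p_i-s)a_{2i}\beta_1(s)\ge0$.

**Assignment.** Bin $j$ has score $s_j$. It contains all of feature $j$, a population $m_j(1-s_j)/s_j$ of $Z$ in each group, and a population $\gamma_jm_j(1-s_j)/(2-s_j)$ of $H_1$. These bins are calibrated. They use exactly $S/r-m=3m$ of $Z$ and at most $m/2$ of $H_1$. They contribute $\sum_jm_j(1-s_j)$ to $D_2$ and $\sum_j\gamma_jm_j(1-s_j)=G-rS$ to $\Gamma$.

Next, pool a population $f$ per group from each of $E_1,E_3$ at score 2. This adds $2f$ to both $D_g$. Everyone else receives their true risk. With $\bar s=rS/G$, the assignment is fair, with $w=1-\bar s$, when

$$2f=8m\bar s-m+\sum_jm_js_j .$$

Here $\bar s\ge\frac18$, since $\bar s$ is a weighted average of the $s_j$. Also $\bar s\le\frac14$, since $S^2\le mG$ by Cauchy–Schwarz. So $0\le f\le m$, and the assignment exists.

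By Theorem 2, the optimal value is $w=1-S^2/(4mG)$. It is at least $1-T^2/(4mG)$ exactly when $S\le T$, which proves part 1.

For part 2, let the $d_j$ be the first $J$ primes. Their square roots generate a field of degree $2^J$, whose automorphisms are the sign changes (Besicovitch 1940). Only the identity fixes $S$, so $S$ has degree $2^J$. By Theorem 2, every optimal assignment uses the score $s_1$. Since $S\in\mathbb Q(s_1,\sqrt{d_1})$, this score has degree at least $2^{J-1}$. ∎

## Appendix D. Proof of Theorem 4

We first reduce the task to building a "core" that need not have equal base rates or satisfy balance. In our core, the unknowns appear in the certificate. The features and their populations do not depend on the solution $\xi$.

### D.1 Padding a Core

A feature of *mass* $m$ and *type* $\rho$ has populations $(m(\rho+1),m\rho)$. In terms of the line $L_s(x)=\beta_0(s)+\beta_1(s)x$, its slack is

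$$\sigma(s)=\lambda-m(p-s)(p-L_s(\rho)).$$

A *core* is a list of rational features with $m_i>0$ and $\rho_i\ge1$.

**Lemma 7.** *Let a core and a rational $K>0$ be given. Suppose there exist:*

*(a) prices $\ell_i\ge0$ and, for each $s\in[\min_i p_i,\max_i p_i]$, a line $L_s$ of nonnegative slope, such that $|p_i|,|L_s(-1)|,|L_s(-2)|\le K$ and*

$$(p_i-s)(p_i-L_s(\rho_i))\le\ell_i; \tag{4}$$

*(b) a calibrated assignment of the core with $\Gamma=\sum_im_i\ell_i$.*

*Then from the core and $K$ one can compute in polynomial time an instance that has an optimal assignment. In every optimal assignment, a core feature with $\ell_i>0$ receives only scores $s/(4K)$ for which (4) is an equality.*

*Proof.* Divide risks, scores, and lines by $4K$, and prices by $(4K)^2$. Let $\eta$ be a small rational absolute constant. Scale the masses so that each group's core population is at most $\eta^2$. Add eight features:

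- two *neutral* features with populations $(\eta,\eta)$ and risks $\frac12$ and $1$;
- for each risk $p\in\{-2,-1,1\}$, two features with populations $\nu_1(p)\cdot(0,1)$ and $\nu_2(p)\cdot(1,2)$.

Choose $\nu_2$ so that group 1 has $A_1=5$, mean $0$, and $V_1=8$. Then choose $\nu_1$ so that group 2 has $A_2=15$, mean $0$, and $V_2=24-\eta/8$. These are rational Vandermonde systems. Both solutions are $(1,1,3)+O(\eta)$, so they are positive. The last six features have negative mass and types $-1$ and $-2$.

Use the assignment from (b) on the core, and let $D_g^\circ\le\eta^2$ be its contribution to $D_g$. Pool a fraction $f$ of both neutral features at score $\frac34$, which adds $\eta f/8$ to each $D_g$. Give everyone else their true risk. The result is fair for

$$f=\tfrac12+4(D_2^\circ-3D_1^\circ)/\eta\in(0,1),$$

and it has $\Gamma=\sum_im_i\ell_i$.

Set $\lambda_i=m_i\ell_i$ on the core and $\lambda_i=0$ elsewhere. Extend the lines as follows:

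- $L_s(x)=x$ for $s\in[-2,-1]$;
- $L_s\equiv1$ for $s$ between $-1$ and the smallest core risk;
- $L_s\equiv-1$ for $s$ above the largest core risk.

For these new values of $s$, the left side of (4) is nonpositive on the core. For a feature of negative mass, $s$ and $L_s(\rho)$ always lie both in $[-2,-1]$ or both in $[-1,1]$. So $(p-s)(p-L_s(\rho))\ge0$, and its slack is nonnegative. A neutral feature has slack $\eta(p-s)\beta_1(s)\ge0$. Theorem 2 now applies. ∎

### D.2 The Features

From here on, $O(\cdot)$ hides factors polynomial in $n$. Let $t=(Cn)^{-C}$ for a sufficiently large absolute integer $C$, and let $Q=t^{-3}$. We take $\pi$ large enough that all constants and all $\xi_i$ are at most $t^{12}$ in absolute value. Masses are chosen in D.5.

**Hubs.** These features have risk $0$. Equation number $j$ has two *ports*, of types $Q+2j-1$ and $Q+2j$. Unknown $\xi_i$ has a *register*, of type $\alpha_i=Q+2n+5+i$. Let $R^0$ be the piecewise linear interpolation of $x^2$ at the hub types.

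For equation $j$, put $M=8Q$ and

$$y_2=Q+2j-\tfrac12,\qquad y_1=\frac{(M^2+1)\,y_2}{M^2+2M-1},\qquad y_3=\frac{(M^2+1)\,y_2}{M^2-2M-1}.$$

Then $y_1^{-2}+y_3^{-2}=2y_2^{-2}$, and $y_1,y_3=y_2\mp\frac14+O(t^3)$. Define rationals $\rho_l$ by $R^0(\rho_l)=y_l^2$. They lie between the two ports, with

$$0\le y_l^2-\rho_l^2\le\tfrac14,\qquad 0\le y_l-\rho_l=O(t^3).$$

Three numbers $Z_l$ are the values of an affine function at the $\rho_l$ exactly when

$$Z_1/y_1^2+Z_3/y_3^2=2Z_2/y_2^2, \tag{5}$$

because this relation holds for the affine functions $1$ and $R^0$ on that segment.

Put $z_l=y_l(1+\varphi_l(\xi))$. By (3), the numbers $z_l^2$ satisfy (5). Price the two ports by the affine function through the points $(\rho_l,z_l^2)$. Price register $i$ at $r_i^2$, where

$$r_i=\alpha_i+Q\xi_i/t .$$

Let $R$ be the piecewise linear interpolation of the hub prices. Then $R=R^0+O(t^5)$, so $R$ is convex and its slope strictly increases at every interior hub.

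**Probes and anchors.** Each of the $3n$ occurrences of a term gets two more features. Fix an occurrence $\kappa\xi_i+\varepsilon$, and drop the indices from $y,\rho,z,\alpha_i,r_i$. Define the rationals

$$k=\kappa ty/Q,\qquad q=y+k(\alpha-y)^2/Q,\qquad d=q-y(1+\varepsilon)+k\alpha .$$

The *probe* has type $\rho$, risk $q$, and price $v^2$, where $v=q-z$. The *anchor* has price $0$, and its type and risk are

$$\rho'=\frac{\rho-k^2\alpha}{1-k^2},\qquad q'=\frac{q^2-d^2}{(1-k^2)\,q}.$$

Let $U=\alpha-\rho'\ge5$. The definitions give

$$t\le k\le3t,\qquad \rho-\rho'=k^2U,\qquad kr+v=d,\qquad v=k(\alpha-y)^2/Q+O(t^9). \tag{6}$$

In particular, $t^4\le v=O(t^4)$.

Put $\omega=qq'-\rho'^2$. Since $k^2\alpha^2+(1-k^2)\rho'^2=\rho^2+k^2(1-k^2)U^2$, we have

$$(1-k^2)\,\omega=(q^2-\rho^2)-(d^2-k^2\alpha^2)-k^2(1-k^2)U^2 .$$

Using $q=y+O(t^4)$ and $d=k\alpha+O(t^4)$, we obtain

$$\omega=y^2-\rho^2+O(t),\qquad q'=2\rho'-q+\frac{(q-\rho')^2+\omega}{q}=q-2k^2U+O(t^3). \tag{7}$$

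Thus $\rho,\rho',q,q'$ all equal $y+O(t^2)$, and $q-q'\ge9t^2$. The values $y$ of distinct occurrences differ by at least $\frac15$, so their intervals $(q',q)$ are disjoint.

Finally, set

$$s^*=qkr/d. \tag{8}$$

Then $q-s^*=qv/d=O(t^3)$, so $q'+t^2<s^*<q$.

### D.3 Each Probe Selects Its Register

The next lemma is what excludes unwanted pooling.

**Lemma 8.** *Let $h>\rho$ be a hub type, and write $\rho=ch+(1-c)\rho'$. For all $s\in(0,q)$,*

$$c\,\frac{R(h)}s+(1-c)\,q'\ \ge\ q-\frac{v^2}{q-s},$$

*with equality exactly when $h=\alpha$ and $s=s^*$.*

*Proof.* Let $u=h-\rho'\ge\frac15$, so that $c=k^2U/u$. By Cauchy–Schwarz, the minimum over $s$ of $cR(h)/s+v^2/(q-s)$ is $(\sqrt{cR(h)}+v)^2/q$, attained at a unique point. It therefore suffices to find the sign of

$$\Phi(h)=\frac{(\sqrt{cR(h)}+v)^2-q^2+(1-c)qq'}{k^2U}.$$

For $h=\alpha$ we have $c=k^2$. Then (6) and the definition of $q'$ give $\Phi(\alpha)=0$, and the minimizer is $s^*$.

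For general $h$, expanding gives

$$\Phi(h)=\frac{R(h)-qq'}{u}+\frac{2v\sqrt{R(h)}}{k\sqrt{Uu}}+C_1,$$

where $C_1$ does not depend on $h$. Let $\omega_0=y^2-\rho^2\in[0,\frac14]$. By (6) and (7),

$$R(h)-qq'=u^2+2\rho'u-\omega_0+O(t),\qquad v\sqrt{R(h)}/k=U^2+O(t).$$

So $\Phi(h)=u+2U^{3/2}u^{-1/2}-\omega_0/u+C_2+O(t)$, where $C_2$ does not depend on $h$. Subtracting $\Phi(\alpha)=0$ yields

$$\Phi(h)=\frac{(\sqrt u-\sqrt U)^2(\sqrt u+2\sqrt U)}{\sqrt u}-\frac{\omega_0(U-u)}{uU}+O(t).$$

The first summand is at least $(u-U)^2/(u+\sqrt{uU})$. If $h\ne\alpha$, then $|u-U|\ge1$. For $u>U$, this gives $\Phi(h)\ge 1/(2u)-O(t)$. For $u<U$, we use $uU\ge1$ to get

$$\Phi(h)\ge\frac{U-u}{2\sqrt{uU}}-\frac{U-u}{4uU}-O(t)\ge\frac1{4U}-O(t).$$

Both bounds are positive by the choice of $t$. ∎

### D.4 The Lines

We verify (4) for every $s$ from $0$ to the largest risk. For a hub of type $h$, it says $sL_s(h)\le R(h)$.

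**Case 1: $s$ lies in none of the intervals $(q',q)$.** Take $L_s(x)=2x-s-1/Q$. For every hub,

$$sL_s(h)=h^2-(h-s)^2-s/Q\le h^2-\tfrac12<R(h).$$

For a probe or anchor of type $x$ and risk $p$, the left side of (4) is $(p-s)(s-\tau)$, where $\tau=2x-p-1/Q$. We have $q-O(t^3)\le\tau\le q$. For the probe this follows from $0\le q-\rho=O(t^3)$, and for the anchor from (7). So $p$ and $\tau$ both lie in $[q',q]$, and the product is nonpositive.

In the remaining cases, $s\in(q',q)$ for exactly one occurrence. For its anchor and probe, (4) says

$$L_s(\rho')\le q',\qquad L_s(\rho)\ge q-v^2/(q-s). \tag{9}$$

**Case 2: $sq'\ge R(\rho')$.** Let $sL_s$ be the affine piece of $R$ between the two ports of this equation. By convexity, (4) holds for all hubs, and strictly for all registers. The first inequality in (9) is the case assumption. The second follows from $R(\rho)=z^2$ and

$$z^2/s+v^2/(q-s)\ge(z+v)^2/q=q.$$

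**Case 3: $sq'<R(\rho')$.** Let $sL_s$ be the steepest line through $(\rho',sq')$ that is at most $R(h)$ at every hub $h>\rho$. It touches $R$ at one of these hubs. By convexity, it is strictly below $R$ to the left of $\rho'$. Hence (4) holds for all hubs. The first inequality in (9) is an equality. The second is Lemma 8, applied to a touched hub.

If $s\ne s^*$, the second inequality is strict. We then decrease the slope slightly, keeping the value at $\rho'$, so that (9) still holds and every hub inequality is strict.

If $s=s^*$, then $sL_s(\alpha)\le R(\alpha)$ and the equality case of Lemma 8 force equality in the second inequality of (9). By Lemma 8 again, $\alpha$ is the only touched hub.

**Other occurrences in Cases 2 and 3.** In both cases, $sL_s$ has value $y^2+O(1/t)$ at $\rho'$ and slope $2Q+O(1/t)$. Since $s=y+O(t^2)$, we get $L_s(x)=2x-y+O(t^2)$ at every core type $x$. Consider a probe or anchor of another occurrence, with parameter $\tilde y$. It has

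$$p-s=\tilde y-y+O(t^2),\qquad p-L_s(x)=y-\tilde y+O(t^2).$$

These have opposite signs, so (4) holds.

All slopes lie in $(0,3)$, and condition (a) of Lemma 7 holds with $K=10Q$. For register $i$, (4) is strict except at the scores $s^*$ of occurrences of $\xi_i$.

### D.5 The Masses

A bin holding masses $x_i$ is calibrated exactly when $\sum_ix_i(p_i-s)(1,\rho_i)=(0,0)$. It then contributes $\sum_ix_i(p_i-s)p_i$ to $\Gamma$. For each occurrence, let $\theta,1-\theta$ be the weights that express $\rho$ as an average of the two port types. Define two calibrated bins.

| Score | Masses | Contribution to $\Gamma$ |
|---|---|---|
| $z$ | probe $\frac1v$; ports $\frac{\theta}z$ and $\frac{1-\theta}z$ | $q$ |
| $s^*$ | probe $\frac1{q-s^*}$; register $\frac{k^2}{s^*}$; anchor $\frac{1-k^2}{s^*-q'}$ | $d^2/q$ |

Their total prices $\sum_ix_i\ell_i$ are $v+z=q$ and $(d/q)(v+kr)=d^2/q$, which equal their contributions. So condition (b) holds if nonnegative multiples of these bins use up all hubs and probes without exceeding the anchors' masses. Unused anchor mass has price zero and receives its true risk.

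There are $6n$ hubs and probes, and $6n$ bins. Let $B$ be the square matrix of these masses, with one column per bin. Let $B^0$ be the rational matrix given by the same formulas when $\xi$ and all constants are zero.

We claim that $B^0$ is invertible. Take a row vector that annihilates it. Write its entry at register $i$ as $2\alpha_i\dot r_i$, and its entry at a probe as $2v\dot v$. Write the interpolation of its two port entries at $\rho$ as $2y\dot z$. The two columns of each occurrence give

$$\dot z+\dot v=0,\qquad k\dot r_i+\dot v=0.$$

Hence $\dot z/y=\kappa\dot r_i\,t/Q$. The three numbers $2y_l\dot z_l$ of each equation satisfy (5), so $\dot r$ solves the linearization. Regularity gives $\dot r=0$. Then all $\dot v$ and $\dot z$ vanish, and so do the port entries. This proves the claim.

Give the hubs and probes the positive rational masses $B^0\mathbf 1$, and give each anchor mass $2/t^2$. By Cramer's rule, $\|(B^0)^{-1}\|\le2^{\mathrm{poly}(n)}$. The quantities $v,z,d,s^*,q-s^*$ all lie between $t^5$ and $t^{-4}$. Therefore $\|B-B^0\|\le\mathrm{poly}(n)\,2^{-\pi(n)}$. For large enough $\pi$, the matrix $B$ is invertible and every entry of $B^{-1}B^0\mathbf 1$ lies in $(\frac12,2)$.

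Use these entries as the multiples of the bins. They exhaust the hubs and probes. The anchors suffice because $s^*-q'>t^2$. This proves (b).

The core is rational and is computed from the system in polynomial time. Apply Lemma 7, and let $i^*$ be the register of $\xi_n$. Since $\xi_n$ occurs once, every optimal assignment gives $i^*$ the single score

$$\frac{s^*}{4K}=\frac{qk}{4Kd}\Big(\alpha_n+\frac Qt\,\xi_n\Big).$$

Mapping $[-2,1]$ onto $[0,1]$ completes the proof. ∎

## Appendix E. Proofs of Corollaries 5 and 6

Call $(1+\xi)^2-1$ the *value* of an unknown $\xi$. Near zero, an unknown and its value determine each other and have the same sign. We build systems from the following steps, writing each equation as its triple of terms.

- **Zero.** The equation $(\xi_0,2\xi_0,\xi_0)$ has the solution $\xi_0=0$.
- **Copy.** For a term $\varphi$ in an old unknown, $(\varphi,\xi_{\rm new},\varphi)$ sets $\xi_{\rm new}=\varphi$.
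- **Linear operations.** The equation $(\xi_a,\xi_b,\xi_c)$ says that the middle value is the average of the other two. Taking one of the three unknowns to be new, and using $\xi_0$, we can halve, double, negate, and add values.
- **Read.** An unknown $\xi$ and its copy $2\xi$ have values $2\xi+\xi^2$ and $4\xi+4\xi^2$. Linear operations then produce the values $\xi$ and $\xi^2$. Reading a copy of $\xi_0+\varepsilon$ produces the constant value $\varepsilon$.
- **Square.** To square a value $u$, add a fresh unknown $\xi$ and read the values $\xi$ and $\xi^2$. Then add one equation of the form $(\xi_a,\xi_b,\xi_a)$, stating that the values $\xi$ and $u$ are equal.

Products follow from $4uu'=(u+u')^2-(u-u')^2$.

Each step adds as many equations as unknowns. Its linearized equations determine the new unknowns from the old ones. For squaring, this is because the last equation linearizes to the statement that $\xi$ equals the linearization of $u$. Constants and products linearize to zero.

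Thus a circuit over $+,-,\times$ with small rational inputs and small intermediate results becomes a regular mean-square system of proportional size. The system has a solution bounded by an absolute constant times the largest magnitude in the circuit. A final copy step gives an output unknown that occurs exactly once.

**Proof of Corollary 5.** Let $f$ be the minimal polynomial of $\zeta$, so $f'(\zeta)\ne0$. For rationals $\zeta_0$ near $\zeta$ and $N>0$, write

$$P(x)=\frac{N f(\zeta_0+x/N)}{f'(\zeta_0)}=\varepsilon_0+x+\sum_{j\ge2}\varepsilon_jx^j .$$

Add a fresh unknown $x$, read it, evaluate $P(x)$, and equate the result to zero. The linearization forces $x=0$, so the system is regular. Its size depends only on the degree of $f$.

Choose $N$ large, and then $\zeta_0$ close to $\zeta$. This makes every $\varepsilon_j$ and the root $x=N(\zeta-\zeta_0)$ as small as Theorem 4 requires. Applying that theorem to a copy of $x$ proves the first claim.

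For radicals, take $\zeta$ to be the real root of $x^5-x-1$, whose Galois group is $S_5$. For polynomials of degree at most $\Delta$, take $\zeta=2^{1/p}$ with $p>\Delta$ prime. A tower of extensions of degree at most $\Delta$ has total degree prime to $p$, so it cannot contain $\zeta$. ∎

**Proof of Corollary 6.** Fix a rational $\varepsilon\in(0,\frac12]$. Represent each integer $N$ in the given circuit by a pair $(a,b)$ with $b>0$ and $N=a/b$. Start from $(\varepsilon,\varepsilon)$. Use $(aa',bb')$ for products and $(ab'\pm a'b,\,bb')$ for sums and differences. By induction, all entries have absolute value at most $\varepsilon$.

Convert this computation into a regular mean-square system. Its number of unknowns $n$ does not depend on $\varepsilon$, so we may take $\varepsilon$ to be a small constant times $2^{-\pi(n)}$. Let $\xi_n$ be a copy of the unknown whose value is the final numerator. It has the sign of the circuit's output. By Theorem 4, the optimal score of $i^*$ exceeds $c_0$ exactly when that output is positive. ∎
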